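\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Uf}{\mathfrak{U}}
\newcommand{\Vf}{\mathfrak{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\same}{\mathrm{same}}
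\newcommand{\agr}{\mathrm{agree}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\FO}{\textup{FO}\ensuremath{^{2}}}
\newcommand{\cl}[1]{\textup{\textsc{#1}}}

\begin{document}

\title{Definitions and Interpolants in the Guarded and Two-Variable
Fragments:\\ Short Proofs and a Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the guarded fragment, GF, and the two-variable fragment, \FO, of
relational first-order logic with equality, a valid implication may have
no Craig interpolant and an implicitly definable relation may have no
explicit definition. Jung and Wolter proved that deciding whether an
interpolant or a definition exists is \cl{3ExpTime}-complete for GF,
\cl{2ExpTime}-complete for GF with arities bounded by a constant
$c\geq 3$, and \cl{2ExpTime}-hard and in \cl{coN2ExpTime} for \FO.
We give a short proof of all these results. The upper bounds come from
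free amalgamation for GF and from an exponential reduction to
satisfiability for \FO. The lower bounds come from one reduction with a
single counter. A variant of that reduction shows that both problems are
\cl{coN2ExpTime}-complete for \FO, as Jung and Wolter conjectured.
\end{abstract}

\section{Introduction}

An \emph{interpolant} for formulas $\varphi,\psi$ is a consequence of
$\varphi$ that entails $\psi$ and mentions only symbols occurring in
both. The \emph{Craig interpolation property} guarantees one whenever
$\varphi$ entails $\psi$. Likewise, the \emph{projective Beth
definability property} guarantees an explicit definition over a signature
$\tau$ for every relation that is determined by the symbols in $\tau$.
The guarded fragment (GF) and the two-variable fragment (\FO) of
first-order logic have neither property. For them, the existence of
interpolants and of definitions are decision problems in their own right.

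Throughout, the logics have equality and no constant or function symbols.
Our purpose is to give a simple proof of the following theorem.

\begin{theorem}[Jung and Wolter~\cite{JW}]\label{thm:main}
(i) For GF, interpolant existence and explicit definability are
\cl{3ExpTime}-complete. For every constant $c\geq 3$, they are
\cl{2ExpTime}-complete for relation symbols of arity at most $c$.

(ii) For \FO, both problems are in \cl{coN2ExpTime} and
\cl{2ExpTime}-hard. Explicit definability of a relation symbol remains
\cl{2ExpTime}-hard if the definition may use all other symbols.
\end{theorem}

The new lower bound argument also closes the gap in (ii), which confirms
a conjecture made in~\cite{JW}.

\begin{theorem}\label{thm:tight}
For \FO, interpolant existence and explicit definability are
\cl{coN2ExpTime}-complete, the latter even if the definition may use all
symbols but the defined one.
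\end{theorem}

As in~\cite{JW}, we work with the question whether two formulas have
bisimilar models. The three main steps then change as follows.

\smallskip\noindent\emph{Upper bounds for GF.}
We record, in new relations, the atomic types of the tuples bisimilar to
a given tuple. Small structures with these relations are glued together
in all possible ways. The bisimulation then consists of \emph{all}
isomorphisms between the small structures that respect the shared and the
new relations. This removes the compatibility relation on mosaics, the
tracking of paths in tree decompositions, and the special treatment of
long tuples in~\cite{JW}.

\smallskip\noindent\emph{Upper bound for \FO.}
We bound the size of each bisimilarity class, but not the number of
classes. A pair of bisimilar models with small classes can be described
by an \FO-sentence whose variables range over classes, and a
satisfiability test does the rest. Mosaics are not needed, nor is their
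division into kings and pawns, which in~\cite{JW} leads to three kinds of
elements and six kinds of links.

\smallskip\noindent\emph{Lower bounds.}
We never write a machine configuration into a model. The shared symbols
describe only which transitions an alternating machine takes. Many
bisimilar copies of this description are enforced, and each copy keeps
track of one tape cell. Six axiom schemes and one counter replace the
more than twenty schemes and three counters of~\cite{JW}.

\smallskip
Besides basic model theory, the proof of Theorem~\ref{thm:main} uses two
published results: \FO-satisfiability, with equality and arbitrary
arities, is in \cl{NExpTime}~\cite{GKV}, and alternating exponential and
double exponential space equal \cl{2ExpTime} and \cl{3ExpTime},
respectively~\cite{CKS}. Theorem~\ref{thm:tight} is proved in
Section~\ref{sec:tight}, on which nothing else depends.

\section{Related Work}

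The closest work is~\cite{JW}, and we keep several of its ideas. These
are the characterization by joint consistency, the use of sets of types
of bisimilar tuples in an elimination procedure, the triangle whose
bisimilar image is a path carrying a counter, and the simulation of unary
symbols by binary ones in the last part of Theorem~\ref{thm:main}.
Mosaics of bisimilar points are also used for description and hybrid
logics, to decide interpolant existence~\cite{AJMOW} and to compute
interpolants~\cite{JKW}.

Kurucz, Wolter, and Zakharyaschev~\cite{KWZ} obtain the
\cl{2ExpTime} lower and \cl{coN2ExpTime} upper bound for one-variable
first-order S5 and for \FO{} without equality, building on the machine
encoding of~\cite{JW}. Their survey~\cite{Survey} lists the bounds of
Theorem~\ref{thm:main}(ii) for \FO. We know of no earlier proof of
Theorem~\ref{thm:tight}.

Other ingredients come from the study of satisfiability. We use Scott's
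normal form, elimination in the style of Pratt~\cite{Pratt}, and a
Fra\"{\i}ss\'e-style chain of free amalgams. Lemma~\ref{lem:small} is
modeled on the small substructure property of Kiero\'nski and
Otto~\cite{KO}, and on the kings and cyclic witness patterns
of~\cite{GKV}. The additional task here is to preserve a bisimulation.
Addressing the bits of a counter by tuples over two elements is due to
Gr\"adel~\cite{Gr}. Checking a computation with one device per tape cell
is familiar from lower bounds for intersections of automata, which go
back to Kozen~\cite{Kozen}.

\section{Preliminaries}

A signature is a finite set of relation symbols, possibly nullary, and
$\sig(\varphi)$ is the signature of $\varphi$. We treat $\forall$ as an
abbreviation. Formulas of \FO{} use only the variables $x,y$. In GF,
quantification has the form $\exists\yb(\alpha\wedge\psi)$, where the
\emph{guard} $\alpha$ is an atom, possibly an equality, that contains
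$\yb$ and all free variables of $\psi$. Let $\Lc$ be one of the two
logics, and let $\Lc(\tau)$ be its formulas over the signature $\tau$.

We write $[\ab]$ for the set of entries of a tuple $\ab$ and $\A_{|X}$
for the substructure of $\A$ induced by $X$. A \emph{fact} of $\A$ is an
expression $R(\ab)$ true in $\A$. The \emph{type} $\tp_\A(\ab)$ is the
set of atoms, including equalities and nullary atoms, that $\ab$
satisfies. A \emph{partial $\tau$-isomorphism} is an isomorphism between
the $\tau$-reducts of two finite, possibly empty, substructures.

One definition of bisimulation serves both logics. For GF, a subset of
$\dom(\A)$ is \emph{admissible} if it is a singleton or equals $[\ab]$
for a fact $R(\ab)$ with $R\in\tau$. For \FO, it is admissible if it has
one or two elements. An \emph{$\Lc(\tau)$-bisimulation} between $\A$ and
$\B$ is a set $Z$ of partial $\tau$-isomorphisms from $\A$ to $\B$ with
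two properties:
\begin{itemize}
\item \emph{forth:} for all $p\in Z$ and admissible
  $X\subseteq\dom(\A)$, some $q\in Z$ is defined on all of $X$ and agrees
  with $p$ on $X\cap\dom(p)$;
\item \emph{back:} the same holds from $\B$ to $\A$ for the inverses.
\end{itemize}
We write $\A,\ab\sim\B,\bb$, or just $\ab\sim\bb$, if a member of an
$\Lc(\tau)$-bisimulation maps $\ab$ to $\bb$. The logic and the signature
will be clear from the context. Bisimulations can be inverted and
composed, so $\sim$ is an equivalence relation. The next lemma is
standard~\cite{ABN,GO}. For \FO, its tuples have length at most two.

\begin{lemma}\label{lem:bisim}
Bisimilar tuples satisfy the same $\Lc(\tau)$-formulas. The converse
holds in $\omega$-saturated structures.
\end{lemma}

\begin{proof}
The first claim follows by induction on formulas, since the values of the
free variables of a quantified formula form an admissible set together
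with the witnesses. For the second, we show that the maps between
$\Lc(\tau)$-equivalent tuples form a bisimulation. Take such a map $p$
and an admissible $X$. Any $\Lc(\tau)$-formula true of $X$ can be
existentially quantified, within $\Lc(\tau)$, over the elements outside
$\dom(p)$. In GF, the guard is the fact or equality that makes $X$
admissible. So these formulas are finitely satisfiable over
$p(X\cap\dom(p))$, and saturation provides $q$.
\end{proof}

\section{Interpolants and Explicit Definitions}\label{sec:int}

\emph{Interpolant existence} asks whether given $\Lc$-formulas
$\varphi(\xb),\psi(\xb)$ have an interpolant $\chi(\xb)$ in $\Lc$.
\emph{Explicit definability} asks, for an $\Lc$-sentence $\varphi$, an
$\Lc$-formula $\theta(\xb)$, and a signature $\tau$, whether
$\varphi\models\forall\xb(\theta\leftrightarrow\chi)$ for some
$\chi(\xb)\in\Lc(\tau)$.

Formulas $\varphi_1(\xb),\varphi_2(\xb)$ are \emph{jointly
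$\Lc(\tau)$-consistent} if there are $\A_1,\ab_1\sim\A_2,\ab_2$ with
$\A_i\models\varphi_i(\ab_i)$ for $i=1,2$. A \emph{separator} is a
formula $\chi(\xb)\in\Lc(\tau)$ with $\varphi_1\models\chi$ and
$\varphi_2\models\neg\chi$.

\begin{lemma}\label{lem:sep}
Two formulas have no separator iff they are jointly
$\Lc(\tau)$-consistent.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bisim}, joint consistency excludes a separator.
Suppose there is no separator. By compactness, some $\A_2,\ab_2$
satisfies $\varphi_2$ and all $\Lc(\tau)$-consequences of $\varphi_1$.
By compactness again, some $\A_1,\ab_1$ satisfies $\varphi_1$ and all
$\Lc(\tau)$-formulas true of $\ab_2$. Pass to $\omega$-saturated
elementary extensions and apply Lemma~\ref{lem:bisim}.
\end{proof}

Interpolants are the separators of $\varphi$ and $\neg\psi$ over their
common signature. Definitions are the separators of $\varphi\wedge\theta$
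and $\varphi\wedge\neg\theta$. So for the upper bounds it suffices to
decide joint consistency.

For the lower bounds, we prove hardness of joint consistency for pairs
$\varphi\wedge A(\xb)$, $\varphi\wedge\neg A(\xb)$, where $\varphi$ is a
sentence and $\tau\subseteq\sig(\varphi)$. This is the complement of
explicit definability of $A$. Hardness passes to interpolant existence,
because the definitions of $A$ are exactly the interpolants for
$\varphi\wedge A(\xb)$ and $\varphi'\to A'(\xb)$. Here the prime renames
all symbols outside $\tau$ to fresh ones.

\smallskip\noindent\emph{Normal form.}
Both upper bounds start by simplifying the input
$\varphi_1(\xb),\varphi_2(\xb),\tau$. Symbols of $\tau$ that occur in
neither formula can be interpreted as empty, so we drop them. Dummy
variables do not affect joint consistency, so we let $\xb$ be nonempty,
and $\xb=(x,y)$ for \FO. Working from the inside out, replace each
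subformula $\chi(\zb)=\exists\yb\,\lambda(\zb,\yb)$ by a fresh atom
$R_\chi(\zb)$, and record a \emph{universal} and an \emph{existential
axiom}:
\[
\forall\zb\yb\,(\lambda\to R_\chi(\zb)),\qquad
\forall\zb\,(R_\chi(\zb)\to\exists\yb\,\lambda).
\]
Here $\lambda$ is quantifier-free. For GF, it has a guard containing
$\zb\yb$ as a conjunct. For \FO, $\yb$ is one variable and we take $\zb$
to be the other, whether or not it is free in $\chi$.

Let $\Tc$ be the set of these axioms. Every structure has a unique
expansion to a model of $\Tc$, and $\tau$ is unchanged. The formulas
$\varphi_i$ are now quantifier-free, and we have to decide whether there
is a \emph{solution}: models $\A_1,\A_2$ of $\Tc$ with tuples
$\ab_1\sim\ab_2$ such that $\A_i\models\varphi_i(\ab_i)$. Let $\sigma$
be the signature and $s$ the total size of
$\Tc,\varphi_1,\varphi_2,\xb$. This size is polynomial in that of the
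input.

\section{Deciding Joint GF$(\tau)$-Consistency}

This section proves Theorem~\ref{thm:main}(i).

\subsection{Upper Bounds}

Let $w$ be the maximum of $2$ and the arities in $\sigma$, and let
$m=\max\{w,|\xb|\}$. Types always refer to $\sigma$. For each type $t$ of
a tuple of length $k$, $0\leq k\leq w$, take a new $k$-ary symbol $P_t$.
Its intended meaning is ``bisimilar to a tuple of type $t$''. Adding
these symbols to $\sigma$ and $\tau$ gives $\sigma^+$ and $\tau^+$.

A \emph{piece} is a $\sigma^+$-structure with at most $m$ elements,
possibly none, that satisfies the universal axioms and in which
$P_{\tp(\ab)}(\ab)$ holds for all $\ab$ of length at most $w$. A class
$\Wc$ of pieces, closed under isomorphism, is \emph{good} if every
$\Uf\in\Wc$ satisfies the following.

\smallskip\noindent(W1) All substructures of $\Uf$ are in $\Wc$.

\smallskip\noindent(W2) If $\Uf\models R_\chi(\ab)$, then $\Uf_{|[\ab]}$
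is a substructure of some $\Vf\in\Wc$ with $\Vf\models\chi(\ab)$.

\smallskip\noindent(W3) If $\dom(\Uf)$ is admissible in $\Uf$ and
$\Uf\models P_t(\ab)$, then some $\Vf\in\Wc$ has the same
$\tau^+$-reduct as $\Uf$ and $\tp_\Vf(\ab)=t$.

\begin{lemma}\label{lem:gf}
A solution exists iff some good class contains pieces $\Uf_1,\Uf_2$ that
have the same $\tau^+$-reduct and satisfy $\Uf_1\models\varphi_1(\ab_0)$
and $\Uf_2\models\varphi_2(\ab_0)$ for some $\ab_0$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Take a solution. In both structures, let $P_t$ hold of
the tuples that are bisimilar to a tuple of type $t$ in $\A_1$ or $\A_2$.
All members of bisimulations between or within these structures are then
partial $\tau^+$-isomorphisms. Let $\Wc$ consist of the copies of
substructures of $\A_1$ and $\A_2$ with at most $m$ elements. These are
pieces, and (W1) is clear. (W2) holds since a guard has at most $w$
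variables.

For (W3), let $\Uf=(\A_i)_{|X}$ with $X$ admissible, and let $\ab$ in $X$
be bisimilar to a tuple $\bb$ of type $t$ in $\A_j$. The forth property
extends $\ab\mapsto\bb$ to a partial $\tau^+$-isomorphism $q$ on $X$.
Obtain $\Vf$ by pulling $(\A_j)_{|q(X)}$ back along $q$. Finally, let
$\Uf_1=(\A_1)_{|[\ab_1]}$ and obtain $\Uf_2$ by pulling back along
$\ab_1\mapsto\ab_2$.

$(\Leftarrow)$ Let $\Wc$ be the good class. We build $\A_i$ from $\Uf_i$
in $\omega$ rounds. In each round, consider every $\Vf\in\Wc$, up to
isomorphism, and every embedding of a substructure of $\Vf$ into the
structure built so far. Extend the embedding to $\Vf$ with fresh
elements, and add the images of the facts of $\Vf$. No fact is ever added
among existing elements. Hence the limit $\A_i$ has two properties:
\begin{itemize}
\item[(a)] every element and every fact lies in a substructure that
  belongs to $\Wc$;
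\item[(b)] every embedding of a substructure of $\Vf\in\Wc$ into $\A_i$
  extends to an embedding of $\Vf$.
\end{itemize}
The universal axioms are guarded, so they hold by (a). The existential
axioms hold by (a), (W2), and (b). Also $\A_i\models\varphi_i(\ab_0)$,
since $\varphi_i$ is quantifier-free.

Let $Z$ be the set of all partial $\tau^+$-isomorphisms from $\A_1$ to
$\A_2$ whose domain and range induce members of $\Wc$. It contains the
identity on $\dom(\Uf_1)$. By symmetry, it remains to check the forth
property.

Let $p\in Z$, let $X$ be admissible, let $\ab$ list $X\cap\dom(p)$, and
put $t=\tp_{\A_2}(p(\ab))$. The range of $p$ is a piece, so $P_t$ holds
of $p(\ab)$, and hence of $\ab$. By (a) and (W1), $(\A_1)_{|X}\in\Wc$.
So (W3) gives $\Vf\in\Wc$ with the same $\tau^+$-reduct as $(\A_1)_{|X}$
and $\tp_\Vf(\ab)=t$. Now $\ab\mapsto p(\ab)$ embeds $\Vf_{|[\ab]}$ into
$\A_2$. It respects $\sigma$ because both tuples have type $t$, and it
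respects the new symbols because $p$ does. By (b), it extends to an
embedding $q$ of $\Vf$. Then $q\in Z$ is as required.
\end{proof}

To test the condition in Lemma~\ref{lem:gf}, list all pieces on subsets
of $\{1,\dots,m\}$. Repeatedly delete those that violate one of
(W1)--(W3) relative to the current list. No member of a good class is
ever deleted, and what remains represents a good class. Search it for
$\Uf_1$ and $\Uf_2$.

We have $|\sigma^+|\leq 2^{O(sw^w)}$. The list has at most
$2^{m+|\sigma^+|m^w}$ entries, and the running time is polynomial in this
bound. As $w,m\leq s$, the bound is triple exponential in $s$, and double
exponential if $w$ is bounded by a constant.

\subsection{Lower Bounds}\label{sec:lower}

An alternating machine $M$ has a set $Q$ of existential and universal
states, an initial state $q_0$, an alphabet $\Gamma$ with a blank $\Box$,
and sets of transitions
$\Delta(q,a)\subseteq Q\times\Gamma\times\{-1,1\}$. We run it on a
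circular tape with $N$ cells, which rotates under a head fixed at
position $0$. A \emph{configuration} is a pair $(q,f)$ with
$f:\ZZ_N\to\Gamma$. For $\delta=(q',a',d)\in\Delta(q,f(0))$, its
\emph{$\delta$-successor} is $(q',f')$, where
\[
f'(d)=a',\qquad f'(j+d)=f(j)\ \text{ for } j\neq 0.
\]
A set of configurations is \emph{closed} if it contains some successor of
each existential member and all successors of each universal member.
$M$ \emph{accepts} if some closed set contains the initial configuration,
which has state $q_0$ and a blank tape.

Given $M$ and $n\geq1$ in unary, acceptance is \cl{2ExpTime}-hard for
$N=2^n$ and \cl{3ExpTime}-hard for $N=2^{2^n}$~\cite{CKS}. To see this,
take a space-bounded alternating machine all of whose computations halt,
and let it begin by writing its input. Make the accepting states
universal and the rejecting states existential, both without transitions.

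\subsubsection{Bounded Arity}
Let $N=2^n$. Unary symbols $D_0,\dots,D_{n-1}$ give every element a
\emph{value} $\val(x)\in\ZZ_N$ in binary. The formulas
\begin{align*}
\zero(x)&=\textstyle\bigwedge_i\neg D_i(x),\\
\suc(x,y)&=\textstyle\bigwedge_i\bigl((D_i(x)\leftrightarrow D_i(y))
  \leftrightarrow\bigvee_{k<i}\neg D_k(x)\bigr)
\end{align*}
express $\val(x)=0$ and $\val(y)=\val(x)+1$, since an increment leaves a
bit unchanged iff some lower bit is $0$. Put $\suc_1(x,y)=\suc(x,y)$,
$\suc_{-1}(x,y)=\suc(y,x)$, and
\begin{align*}
\cyc(x)=\exists yz\,(&G(x,y,z)\wedge{}\\
 &R(x,y)\wedge R(y,z)\wedge R(z,x)).
\end{align*}
Let $\varphi$ be the conjunction of the universal closures of the
following formulas, for all $q\in Q$, $a\in\Gamma$, and
$\delta=(q',a',d)$. The connective $\bigodot$ is $\bigvee$ if $q$ is
existential and $\bigwedge$ if $q$ is universal.
\begin{align}
&A(x)\to I(x)\wedge\cyc(x)\label{a1}\\
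&I(x)\to A(x)\vee B(x)\label{a2}\\
&R(x,y)\wedge B(x)\to B(y)\wedge\suc(x,y)\label{a3}\\
&I(x)\to Q_{q_0}(x)\wedge C_\Box(x)\label{a4}\\
&Q_q(x)\wedge C_a(x)\wedge\zero(x)\to
  \textstyle\bigodot_{\delta\in\Delta(q,a)}\exists y\,S_\delta(x,y)
  \label{a5}\\
&S_\delta(x,y)\wedge C_a(x)\to Q_{q'}(y)\wedge\suc_d(x,y)\wedge{}
  \notag\\
&\quad(\zero(x)\to C_{a'}(y))\wedge(\neg\zero(x)\to C_a(y))\label{a6}
\end{align}
Each formula is guarded by its first atom, and all arities are at most
three. Let $\tau$ consist of $I$, $R$, and the $S_\delta$.

Axioms \eqref{a1}--\eqref{a3} will provide bisimilar elements with all
values. An element with value $j$ stores the content of position $j$.
The one with value $0$ starts the transitions, and bisimilarity forces
the others to follow.

\begin{lemma}\label{lem:atm}
$M$ accepts iff $\varphi\wedge A(x)$ and $\varphi\wedge\neg A(x)$ are
jointly GF$(\tau)$-consistent.
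\end{lemma}

\begin{proof}
$(\Leftarrow)$ Let $\A,a\sim\B,b$ witness joint consistency. Call a
family $(b_j)_{j\in\ZZ_N}$ of pairwise bisimilar elements of $\B$ a
\emph{team} if $\val(b_j)=j$ for all $j$.

By \eqref{a1}, $a$ satisfies $I$ and lies on a closed $R$-walk of length
three. So $b$ satisfies $I$, and by \eqref{a2} it satisfies $B$. Going
round the walk and applying the forth property gives an $R$-walk
$b=e_0,e_1,\dots$ with $e_{3k}\sim a$ for all $k$. By \eqref{a3}, each
$e_k$ satisfies $B$ and has value $\val(b)+k$. As $3$ is invertible
modulo $N$, the elements $e_{3k}$ take all values. Thus
\begin{equation}\label{team}
\text{$\B$ has a team of elements satisfying $I$ and $B$.}
\end{equation}

A team \emph{represents} $(q,f)$ if each $b_j$ satisfies $Q_q$ and
$C_{f(j)}$. By \eqref{team} and \eqref{a4}, the initial configuration is
represented. Suppose $(b_j)$ represents $(q,f)$. By \eqref{a5}, $b_0$ has
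an $S_\delta$-successor for some or for all $\delta\in\Delta(q,f(0))$,
according to whether $q$ is existential or universal. Fix such a
$\delta=(q',a',d)$ and a successor $b'$, and let $(q',f')$ be the
$\delta$-successor of $(q,f)$. Each $b_j$ has an $S_\delta$-successor
bisimilar to $b'$. By \eqref{a6}, it has value $j+d$ and satisfies
$Q_{q'}$ and $C_{f'(j+d)}$. These successors form a team representing
$(q',f')$. So the represented configurations form a closed set.

$(\Rightarrow)$ Fix a closed set containing the initial configuration.
Let $V$ be the tree of finite sequences of transitions that can be
executed from that configuration without leaving the set. Its root is
$\varepsilon$, and $v\in V$ leads to a configuration $(q_v,f_v)$. With
two new points $r,r'$, we define a single structure $\A$ on
\[
\ZZ_{N+1}\times(V\cup\{r,r'\}).
\]
Fixing the first coordinate gives a \emph{sheet}, and fixing the second
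gives a \emph{fiber}. Let $\pi$ be a permutation of $\ZZ_{N+1}$ that
fixes $0$ and moves the other $N$ points in one cycle. For each $c$, the
element $(c,\varepsilon)$ satisfies $I$, an $S_\delta$-edge leads from
$(c,v)$ to $(c,v\delta)$ whenever $v\delta\in V$, and there are $R$-edges
\[
(c,\varepsilon)\to(c,r)\to(c,r')\to(\pi(c),\varepsilon).
\]
Thus $R$ consists of a triangle and a cycle of length $3N$. Let $A$ hold
only at $(0,\varepsilon)$, let $G$ hold of the triangle starting there,
and let $B$ hold on the long cycle. Values are $0$ on the triangle,
increase by one along the long cycle, and change by $d$ along an
$S_{(q',a',d)}$-edge. For $v\in V$, an element $(c,v)$ with value $j$
satisfies $Q_{q_v}$ and $C_{f_v(j)}$. There are no other facts. Axiom
\eqref{a5} holds because the set is closed, \eqref{a6} by the definition
of successors, and the others by construction.

The structure has the following symmetry.

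\smallskip\noindent(S) If $e,e'$ lie in one fiber and $Y$ is the union of
this fiber with any fiber, then a fiber-preserving automorphism of the
$\tau$-reduct of $\A_{|Y}$ maps $e$ to $e'$.

\smallskip\noindent
Indeed, the shifts $(c,v)\mapsto(c+k,v)$ preserve all $\tau$-facts except
the $R$-edges between the fibers of $r'$ and $\varepsilon$. Those two
fibers induce $N+1$ disjoint copies of the same edge, which can be
permuted freely.

Let $Z$ be the set of fiber-preserving partial $\tau$-isomorphisms of
$\A$ defined on at most two elements. It is closed under inverses. Let
$p\in Z$ and $|X|\leq2$. If $X\subseteq\dom(p)$, the forth property holds
with $q=p$. If $X$ is disjoint from $\dom(p)$, it holds with the identity
on $X$. Otherwise $X\cap\dom(p)$ is a singleton, and (S) provides $q$.
So $Z$ is an $\FO(\tau)$-bisimulation. As the symbols in $\tau$ are at
most binary, it is also a GF$(\tau)$-bisimulation. Hence
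$(0,\varepsilon)\sim(1,\varepsilon)$, and only the first of these
elements satisfies $A$.
\end{proof}

\subsubsection{General Case}
Let $N=2^{2^n}$. Only the counter has to change. Give every relation
symbol two more arguments, which are filled by the same variables
$u_0,u_1$ in all atoms. We do not display these arguments. Tuples
$\zb\in\{u_0,u_1\}^n$ serve as the $2^n$ bit positions, ordered by the
formula
\[
\zb'<\zb\ =\ \textstyle\bigvee_i\bigl(z_i'=u_0\wedge z_i=u_1\wedge
 \bigwedge_{k<i}z_k'=z_k\bigr).
\]
Bit $\zb$ of $\val(x)$ is $D(x,\zb)$. To guard quantification over
positions, we use a symbol $E\notin\tau$ and add the axioms
$A(x)\to u_0\neq u_1$ and
\begin{align*}
E(x,y,\wb)\to\textstyle\bigwedge_{i=1}^{2n}\bigl(
 &(w_i=u_0\vee w_i=u_1)\wedge{}\\
 &E(x,y,\wb^{i,0})\wedge E(x,y,\wb^{i,1})\bigr).
\end{align*}
Here $\wb^{i,k}$ is $\wb$ with $w_i$ replaced by $u_k$. For fixed
$x,y,u_0,u_1$, the atom $E(x,y,\wb)$ then holds either for no $\wb$ or
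exactly for the $\wb\in\{u_0,u_1\}^{2n}$. In \eqref{a1}--\eqref{a6}, let
$\zero(x)$ now be
\[
\neg\exists\zb\,\bigl(D(x,\zb)\wedge
 \textstyle\bigwedge_i(z_i=u_0\vee z_i=u_1)\bigr),
\]
and let $\suc(x,y)$ be
\begin{align*}
&E(x,y,u_0,\dots,u_0)\wedge{}\\
&\forall\zb\,\bigl(E(x,y,\zb,\zb)\to
  \bigl[(D(x,\zb)\leftrightarrow D(y,\zb))\leftrightarrow{}\\
&\qquad\exists\zb'(E(x,y,\zb,\zb')\wedge\zb'<\zb\wedge\neg D(x,\zb'))
  \bigr]\bigr).
\end{align*}
The universal closures include $u_0,u_1$. The resulting sentence is
guarded and of polynomial size. For $u_0\neq u_1$, the formula $\zero$
has its old meaning, and $\suc(x,y)$ holds iff $E(x,y,u_0,\dots,u_0)$
holds and $\val(y)=\val(x)+1$.

Lemma~\ref{lem:atm} remains true, now for $A(x,u_0,u_1)$. For
$(\Leftarrow)$, fix in each structure the values of $u_0,u_1$ given by
the bisimilar triples. They are distinct in $\A$, and hence in $\B$. Call
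two elements bisimilar if they are so with these parameters appended.
Every $R$-fact and $S_\delta$-fact used in the proof contains the
parameters, so the forth property retains them, and the proof applies
verbatim.

For $(\Rightarrow)$, add two elements $o_0,o_1$ to the structure above
and append them to every fact. Let $D$ encode the values, and let
$E(x,y,\wb)$ hold for all old elements $x,y$ and all
$\wb\in\{o_0,o_1\}^{2n}$. Extend the maps in $Z$ by the identity on
$o_0,o_1$. An admissible set contains at most two old elements, so this
is again a GF$(\tau)$-bisimulation. Theorem~\ref{thm:main}(i) follows.

\section{Deciding Joint \FO$(\tau)$-Consistency}

We now prove Theorem~\ref{thm:main}(ii) and then
Theorem~\ref{thm:tight}.

\subsection{Upper Bound}

We return to the normal form of Section~\ref{sec:int}. Consider models
$\B_1,\B_2$ of $\Tc$ whose domains are subsets of
$\Qc\times\{1,\dots,N\}$, for some set $\Qc$. Call the first coordinate
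of an element its \emph{class}. The models form an \emph{$N$-solution} if
the following hold.

\smallskip\noindent(C1) Some class-preserving partial $\tau$-isomorphism
maps a pair satisfying $\varphi_1$ in $\B_1$ to a pair satisfying
$\varphi_2$ in $\B_2$.

\smallskip\noindent(C2) Let $e,f$ lie in one model, and let $e'$ lie in
the other and have the class of $e$. Then the other model has an $f'$ in
the class of $f$ such that $(e,f)\mapsto(e',f')$ is a partial
$\tau$-isomorphism.

\smallskip
An $N$-solution is a solution, because the class-preserving partial
$\tau$-isomorphisms on one or two elements form a bisimulation. If $X$ is
not contained in $\dom(p)$, apply (C2) once when $X$ meets $\dom(p)$ and
twice when it does not.

\begin{lemma}\label{lem:small}
Let $\ell=2^{4s+1}$, $h=2s\ell^2$, and $N=2\ell(2h+1)$. If there is a
solution, then there is an $N$-solution.
\end{lemma}

\begin{proof}
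Take a solution $\A_1,\ab_1,\A_2,\ab_2$ with disjoint domains. Delete all
facts that are not instances of atoms in $\Tc,\varphi_1,\varphi_2$. The
truth of these atoms is unaffected. Partial $\tau$-isomorphisms survive,
since deletion depends only on the symbol of a fact and the equalities
among its arguments. So we still have a solution. The type of a pair
$(a,b)$ is now determined by whether $a=b$ and by the truth values of at
most $s$ atoms under the four assignments into $\{a,b\}$. Hence pairs
have at most $\ell$ types.

Let $\Qc$ be the set of $\sim$-classes on $\dom(\A_1)\cup\dom(\A_2)$. We
turn each $\A=\A_i$ into a structure $\B=\B_i$ separately. Partition
$\dom(\A)$ into \emph{cells} by class and type, but give each entry of
$\ab_i$ a cell of its own. A class contains at most $\ell+2\leq2\ell$
cells of $\A$. An element that is alone in its cell is a \emph{king}, and
the other cells are \emph{large}.

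\smallskip\noindent\emph{Elements.}
Keep the kings, and replace each large cell $C$ by
$C'=\{C\}\times\ZZ_{2h+1}$. The elements of $C'$ inherit the cell $C$,
its class, and its type. Each class now has at most $N$ elements in $\B$,
so we can regard $\dom(\B)$ as a subset of $\Qc\times\{1,\dots,N\}$.

\smallskip\noindent\emph{Roles.}
Towards each class $d$, an element $e$ of $\B$ will play the role of an
element $\rho_d(e)$ of its cell. For a king, $\rho_d(e)=e$. Let $C$ be
large. Call $C_0\subseteq C$ \emph{rich for $d$} if, for every king $k$
of $\A$ in $d$,
\[
\{\tp_\A(a,k)\mid a\in C_0\}=\{\tp_\A(a,k)\mid a\in C\}.
\]
For each $d$ there is a rich set with at most $2\ell^2$ elements. Fix
$a_C\in C$, and fix a witness for each existential axiom that applies to
$a_C$. These witnesses lie in at most $s$ classes, which we call
\emph{near}. Split $C'$ into two parts with at least $h$ elements each.
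\begin{itemize}
\item On the first part, let all $\rho_d$ be one and the same function,
  whose image is rich for every near class.
\item On the second part, let $\rho_d$ be constantly $a_C$ if $d$ is
  near, and let its image be rich for $d$ otherwise.
\end{itemize}
This ensures two things.

\smallskip\noindent(R1) $\rho_d(C')$ is rich for $d$, for all $d$ and all
large $C$.

\smallskip\noindent(R2) For every $e$ there is an $a$ in its cell such
that each existential axiom applying to $a$ has a witness in some class
$d$ with $\rho_d(e)=a$.

\smallskip\noindent
In (R2), take $a=a_C$ if $e$ is in a second part. Otherwise take the
common value of all $\rho_d(e)$.

\smallskip\noindent\emph{Pairs.}
If $k$ is a king in class $d$ and $e\neq k$, put
\[
\tp_\B(e,k)=\tp_\A(\rho_d(e),k).
\]
Next consider each unordered pair of large cells $C,D$, and the types
$\tp_\A(a,b)$ with $a\in C$, $b\in D$, $a\neq b$. If $C\neq D$, list them
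with repetitions as $t_j$, $j\in\ZZ_{2h+1}$. If $C=D$, list them as
$t_1,\dots,t_h$, and let $t_{-j}$ be $t_j$ with the variables swapped.
Give distinct elements $(C,j),(D,j')$ the type $t_{j'-j}$. Each pair thus
gets one type, which agrees with the types of its entries. No fact
involves more than two elements. This defines $\B$, and we claim the
following.

\smallskip\noindent(P1) Every pair in $\B$ has the type of a pair in $\A$
from the same two cells.

\smallskip\noindent(P2) For all $e$ in $\B$ and all $b$ in $\A$, where
$b$ has class $d$, some $f$ of class $d$ satisfies
$\tp_\B(e,f)=\tp_\A(\rho_d(e),b)$.

\smallskip\noindent
(P1) holds by construction. In (P2), take $f=e$ if $b=\rho_d(e)$.
Otherwise, take $f=b$ if $b$ is a king. If $b$ is in a large cell $D$ and
$e$ is a king, apply (R1) to $D$ and the class of $e$. If both cells are
large, note that $j'-j$ runs through all indices when either $j$ or $j'$
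is fixed.

The universal axioms hold in $\B$ by (P1), and the existential ones by
(R2) and (P2). The pairs $\ab_i$ consist of kings and keep their types,
which gives (C1). For (C2), let $e,f$ lie in, say, $\B_1$ and have
classes $c,d$, and let $e'$ in $\B_2$ have class $c$. By (P1), $(e,f)$
has the type of a pair $(a,b)\in c\times d$ in $\A_1$. Since
$a\sim\rho_d(e')$, there is $b'\in d$ in $\A_2$ such that
$(a,b)\mapsto(\rho_d(e'),b')$ is a partial $\tau$-isomorphism. Applying
(P2) to $e'$ and $b'$ gives $f'$.
\end{proof}

It remains to describe $N$-solutions by an \FO-sentence interpreted over
$\Qc$. Let $U_{i,j}(x)$ mean that $(x,j)$ is an element of $\B_i$. For
$R\in\sigma$, let $R_{i,j_1\dots j_r}(x_1,\dots,x_r)$ mean that $R$ holds
of $(x_1,j_1),\dots,(x_r,j_r)$ in $\B_i$. For an \FO-formula
$\theta(x,y)$, we define a formula $\theta^{ijk}$ expressing
$\B_i\models\theta((x,j),(y,k))$:
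\begin{itemize}
\item a relational atom gets index $j$ for each $x$ and $k$ for each $y$,
  so that $R(x,y,x)$ becomes $R_{i,jkj}(x,y,x)$;
\item $x=y$ stays if $j=k$ and becomes false otherwise;
\item trivial equalities and Boolean connectives stay;
\item $\exists y\,\theta$ becomes
  $\bigvee_{k'}\exists y\,(U_{i,k'}(y)\wedge\theta^{ijk'})$, and
  $\exists x\,\theta$ is treated likewise.
\end{itemize}
This expresses $\B_i\models\Tc$. Let $\alpha$ range over $x=y$ and the
$\tau$-atoms in the variables $x,y$. Then (C2) is the conjunction, over
$i\neq i'$ and $j,j',k$, of
\begin{align*}
\forall xy\,\bigl(&U_{i,j}(x)\wedge U_{i,k}(y)\wedge U_{i',j'}(x)\to{}\\
&\textstyle\bigvee_{k'}\bigl(U_{i',k'}(y)\wedge
 \bigwedge_\alpha(\alpha^{ijk}\leftrightarrow\alpha^{i'j'k'})\bigr)\bigr),
\end{align*}
and (C1) is the disjunction, over $j,k,j',k'$, of
\begin{align*}
\exists xy\,\bigl(&U_{1,j}(x)\wedge U_{1,k}(y)\wedge U_{2,j'}(x)\wedge
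 U_{2,k'}(y)\wedge{}\\
&\varphi_1^{1jk}\wedge\varphi_2^{2j'k'}\wedge
 \textstyle\bigwedge_\alpha(\alpha^{1jk}\leftrightarrow\alpha^{2j'k'})
 \bigr).
\end{align*}
The conjunction of all this is satisfiable iff an $N$-solution exists.
For $N=2^{O(s)}$ as in Lemma~\ref{lem:small}, it can be written down in
time $2^{O(s^2)}$. Since \FO-satisfiability is in
\cl{NExpTime}~\cite{GKV}, joint $\FO(\tau)$-consistency is in
\cl{N2ExpTime}.

\subsection{Lower Bound}\label{sec:hide}

In the bounded arity reduction, only $\cyc(x)$ uses a third variable.
Replace it by
\begin{align*}
&\forall y\,(A(y)\to y=x)\wedge{}\\
&\exists y\,(R(x,y)\wedge\exists x\,(R(y,x)\wedge
 \exists y\,(R(x,y)\wedge A(y)))).
\end{align*}
Axiom \eqref{a1} still puts every $A$-element on a closed $R$-walk of
length three. It still holds in the structure $\A$ built for
Lemma~\ref{lem:atm}, from which we drop $G$, and the bisimulation given
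there is an $\FO(\tau)$-bisimulation. So Lemma~\ref{lem:atm} holds for
\FO{} with the same proof.

We next arrange that $A$ is the only symbol outside the shared signature.
All symbols $P\notin\tau\cup\{A\}$ in $\varphi$ are unary. For each of
them, add a fresh binary symbol $R_P$ to $\tau$, and call the resulting
signature $\tau'$. Obtain $\varphi^\circ$ by replacing $P(x)$ with
\[
P^\circ(x)=\exists y\,(R_P(x,y)\wedge\exists x\,(R(x,y)\wedge A(x))),
\]
and $P(y)$ with the same formula with $x$ and $y$ swapped. Models of
$\varphi^\circ$ become models of $\varphi$ when $P$ is interpreted by
$P^\circ$, and $\tau'$-bisimilarity implies $\tau$-bisimilarity. So
direction $(\Leftarrow)$ of Lemma~\ref{lem:atm} holds for
$\varphi^\circ$ and $\tau'$.

For $(\Rightarrow)$, add to $\A$ an $R_P$-edge from $(c,v)$ to $(c',r)$
whenever $(c-c',v)$ satisfies $P$. The only $R$-successor of an
$A$-element is $(0,r)$. Hence $P^\circ$ defines $P$, and $\varphi^\circ$
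holds. The new facts are invariant under shifts, and none of them lies
within the fibers of $r'$ and $\varepsilon$. So (S) holds for $\tau'$,
and $(0,\varepsilon)\sim(1,\varepsilon)$ follows as before. This
completes the proof of Theorem~\ref{thm:main}.

\subsection{A Matching Lower Bound}\label{sec:tight}

Let $N=2^n$ and $K=2^N$. Take a finite set $\Theta$ of tiles, relations
$H_1,H_2\subseteq\Theta^2$, and $t_0\in\Theta$. A \emph{tiling} is a map
$g:\ZZ_K^2\to\Theta$ that takes the value $t_0$ and satisfies
$(g(v),g(v+\mathbf{1}_k))\in H_k$ for all $v$ and $k=1,2$. Here
$\mathbf{1}_k$ is the $k$th unit vector. With the tiles and $n$, in
unary, as input, the existence of a tiling is
\cl{N2ExpTime}-hard~\cite[Theorem~6.1.2]{BGG}. (That theorem prescribes
an initial segment of a row. Use fresh copies of its tiles, each forcing
the next, and let $t_0$ be the first.)

Each member of a team will now inspect one bit of a position in the
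torus. Let $\tau$ consist of $I$, $R$, unary symbols $T_t$ for
$t\in\Theta$, and binary symbols $S_1,S_2,O_1,O_2,F,L_0,\dots,L_{n-1}$.
The $L_i$ give each ordered pair a \emph{label} $\lab(x,y)<N$ in binary.
Define $\pos(e)\in\ZZ_K^2$ by letting bit $j$ of its $k$th coordinate be
$0$ iff $e$ has an outgoing $O_k$-edge with label $j$. Bisimilar elements
have the same position. Labels and values can be compared by short
quantifier-free formulas, so the following are \FO-formulas of polynomial
size:
\begin{align*}
\off_k(x)&=\exists y\,(O_k(x,y)\wedge\lab(x,y)=\val(x)),\\
\low_k(x)&=\exists y\,(O_k(x,y)\wedge\lab(x,y)<\val(x)),\\
\agr_k(x,y)&=\off_k(x)\leftrightarrow\off_k(y),\\
\same(x,y)&=(\val(x)=\val(y))\wedge(B(x)\leftrightarrow B(y)).
\end{align*}
Let $\varphi$ consist of the \FO-version of \eqref{a1}--\eqref{a3} and
the following axioms, for $t\in\Theta$ and $k=1,2$.
\begin{align}
&I(x)\to T_{t_0}(x)\label{t1}\\
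&T_t(x)\to\exists y\,\bigl(S_k(x,y)\wedge
  \textstyle\bigvee_{(t,t')\in H_k}T_{t'}(y)\bigr)\label{t2}\\
&S_k(x,y)\to\same(x,y)\wedge\agr_{3-k}(x,y)\wedge{}\notag\\
&\qquad(\agr_k(x,y)\leftrightarrow\low_k(x))\label{t3}\\
&F(x,y)\leftrightarrow\same(x,y)\wedge
  \textstyle\bigvee_{t'\neq t''}(T_{t'}(x)\wedge T_{t''}(y))\label{t4}\\
&F(x,y)\wedge\lab(x,y)=\val(x)\to{}\notag\\
&\qquad\neg(\agr_1(x,y)\wedge\agr_2(x,y))\label{t5}
\end{align}

\begin{lemma}\label{lem:tile}
A tiling exists iff $\varphi\wedge A(x)$ and $\varphi\wedge\neg A(x)$ are
jointly $\FO(\tau)$-consistent.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Let $\A,a\sim\B,b$ witness joint consistency. Call an
element $e$ of $\B$ \emph{full} if, for every $j<N$, it is bisimilar to
an element $e_j$ of $\B$ that satisfies $B$ and has value $j$. Statement
\eqref{team} used only \eqref{a1}--\eqref{a3}. With \eqref{t1}, it gives
a full element satisfying $T_{t_0}$.

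Suppose $e$ is full and $S_k(e,e')$ holds. Each $e_j$ has an
$S_k$-successor bisimilar to $e'$. By \eqref{t3}, this successor
satisfies $B$ and has value $j$, so $e'$ is full. The rest of \eqref{t3}
says that bit $j$ of both coordinates of $\pos(e')$ is as in
$\pos(e)+\mathbf{1}_k$. As $j$ was arbitrary,
$\pos(e')=\pos(e)+\mathbf{1}_k$.

Suppose $e,e'$ are full and satisfy $T_t,T_{t'}$, respectively, with
$t\neq t'$. By \eqref{t4}, there is an $F$-edge from $e_0$ to $e'_0$. Let
$j$ be its label. Since $e_j\sim e_0$, an $F$-edge with label $j$ leads
from $e_j$ to some $f\sim e'$. By \eqref{t4}, $\val(f)=j$. So by
\eqref{t5}, $\pos(e)$ and $\pos(e')$ differ in bit $j$ of some
coordinate.

Hence putting $g(\pos(e))=t$ for every full $e$ satisfying $T_t$ defines
a partial function, and it takes the value $t_0$. By \eqref{t2}, its
domain is closed under adding $\mathbf{1}_1$ and $\mathbf{1}_2$, and it
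respects $H_1$ and $H_2$. So it is a tiling.

$(\Rightarrow)$ Let $g$ be a tiling. We repeat the construction in
Lemma~\ref{lem:atm} with $V=\ZZ_K^2\uplus\ZZ_N$ in place of the tree, and
with $\varepsilon$ a point of the torus that has tile $t_0$. The
relations $I,R,A$ are as before, and so are $B$ and the values on the two
$R$-cycles. For $v\in V$, let $(c,v)$ agree with $(c,\varepsilon)$ on $B$
and on its value. Within each sheet, a point $v\in\ZZ_K^2$ has
\begin{itemize}
\item the tile $g(v)$ and an $S_k$-edge to $v+\mathbf{1}_k$;
\item an $O_k$-edge with label $j$ to $j\in\ZZ_N$ whenever bit $j$ of its
  $k$th coordinate is $0$;
\item an $F$-edge to each $v'$ with $g(v')\neq g(v)$, labeled with some
  $j$ such that $v,v'$ differ in bit $j$ of a coordinate.
\end{itemize}
We choose the same labels in all sheets, so (S) holds and
$(0,\varepsilon)\sim(1,\varepsilon)$. For $v$ in the torus we have
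$\pos(c,v)=v$, which gives \eqref{t3} and \eqref{t5}. Sheet $0$ is the
only one without $B$, and the elements $(c,\varepsilon)$ with $c\neq0$
have distinct values. So two elements that carry tiles satisfy $\same$
iff they lie in the same sheet, which gives \eqref{t4}. The other axioms
hold by construction.
\end{proof}

All symbols outside $\tau$ are again unary, so the passage to
$\varphi^\circ$ and $\tau'$ in Section~\ref{sec:hide} applies unchanged.
Together with the upper bound, this proves Theorem~\ref{thm:tight}.

\section{Conclusion}

We have reproved all bounds of Theorem~\ref{thm:main} and raised the
lower bound for \FO{} to \cl{coN2ExpTime}. Our reductions for \FO{} use
equality in one place, the formula $\cyc$. It would be interesting to see
whether the equality-free construction of~\cite{KWZ} can take its place,
and whether this closes the corresponding gaps for \FO{} without equality
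and for one-variable first-order S5. Like the original proof, ours relies
on compactness and gives no upper bound on the size of interpolants or
definitions.

\end{document}
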